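# Nonlinearity Design Calibrates Neural Network Gaussian Processes on Generic High-Dimensional Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide fully-connected network with random parameters is a Gaussian process, the NNGP, and it attaches a variance to every prediction. Bayes' rule justifies this variance only when the labels were sampled from the prior. One can try to fit the prior by maximizing the marginal likelihood over the nonlinearity. That is a nonconvex search over infinitely many parameters, under a likelihood that is in general misspecified.

We prove that the search succeeds for non-Gaussian targets in generic orientation. The inputs may be any $N$ points of equal norm, split at random into training and test sets. Their effective dimension must exceed a power of $\log(N/\delta)$, where $\delta$ measures their separation. The labels are the sum of a mildly regular function in Haar-random orientation, an arbitrary component that some NNGP can learn, and Gaussian noise. We search over all depths and nonlinearities, with a cap on the prior variance and a floor on the eigenvalues, both of which the kernel matched to the target must satisfy. At *every stationary point* of the marginal likelihood, up to a vanishing error, predicted variance equals realized test error in every variance bin and on prescribed subgroups. The test error is as small as that of the best NNGP in hindsight and of every linear rule fixed independently of the orientation. With positive noise and no aligned component, it is also asymptotically minimax among all learning algorithms, adaptively over the target's spectrum.

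## 1 Introduction

Wide neural networks and Gaussian processes describe the same priors over functions (Neal, 1996; Lee et al., 2018; Matthews et al., 2018). A practical attraction of this correspondence is that it gives a deep network error bars. Lee et al. (2018) sorted test images into bins by NNGP variance and found that the squared error in each bin tracked that variance closely. They also suggested using the marginal likelihood to design the nonlinearity, and left this for later work.

Neither idea has an evident justification outside the prior. For a fixed architecture the variance does not depend on the labels at all, and class labels are far from Gaussian. Moreover, the marginal likelihood can overfit a flexible kernel (Ober et al., 2021) and can rank models differently from test error (Lotfi et al., 2022).

We show that the second idea supplies a justification for the first. A fixed function in generic orientation has nearly the second moments of a particular NNGP, whose nonlinearity is determined by the function's harmonic spectrum. From a single labelled dataset, the marginal likelihood finds an NNGP that makes the same predictions as that one.

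### 1.1 Related Work

On inputs of equal norm, NNGP kernels are the power series with nonnegative summable coefficients (Daniely et al., 2016). Simon et al. (2022) construct nonlinearities that realize a desired kernel, and Han et al. (2022) compute kernels for general nonlinearities. These works do not analyze which kernel the likelihood selects.

The frequentist validity of Gaussian process error bars has been studied since Wahba (1983). In sequence models, empirical Bayes credible sets cover truths that satisfy a tail condition and can fail otherwise (Szabó et al., 2015). Karvonen et al. (2020) treat a fitted scale parameter in fixed dimension. For misspecified parametric families and Gaussian data, Bachoc (2018) shows that maximum likelihood targets relative entropy, whereas cross-validation targets prediction error. Our subgroup guarantee is related to moment multicalibration (Jung et al., 2021), which is usually enforced by an algorithm that is told the subgroups.

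The closest precedent is Dicker and Erdogdu (2016). They use rotation invariance of a Gaussian design to show that a random-effects likelihood estimates the signal and noise variances of a *fixed linear* target; see also Jiang et al. (2016). We borrow this use of symmetry. For nonlinear kernels, Hodgkinson et al. (2023) and Clarté et al. (2023) study evidence and uncertainty when the sample size is proportional to the dimension. Test errors of a given kernel at polynomial sample sizes are known for specific input distributions (Ghorbani et al., 2021; Xiao et al., 2022; Rizzi et al., 2026). Lu et al. (2024) obtain exact minimax constants for uniform inputs and a given smoothness class. Zwiernik et al. (2017) analyze the likelihood landscape of linear covariance models given many independent Gaussian vectors.

Here there is one non-Gaussian label vector, the entire kernel is fitted, and no distribution is assumed for the Gram matrix. We know of no earlier calibration or optimality theorem for the marginal likelihood in this setting.

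### 1.2 Summary of Contributions

Under the assumptions of Section 2.3, Theorem 1 gives three conclusions at every stationary point of the marginal likelihood:

- Its test predictions agree with those of the NNGP matched to the unknown target.
- Its variances are calibrated, simultaneously over variance bins and many subgroups.
- Its test error is asymptotically no larger than that of any admissible NNGP, even one chosen using the test labels, or of any fixed linear rule.

Theorem 2 adds minimax optimality among all algorithms, when the noise is positive and there is no aligned component. Proposition 5 shows that fitting is needed: every fixed architecture ranks test points in the wrong order on some task covered by our assumptions.

The proof has three steps. We move the labels slightly so that they become independent of the selected architecture (Section 2.4). We then show that stationarity alone forces the right covariance on the training set (Section 2.5). Finally, we transfer this agreement to unseen inputs (Appendix A).

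## 2 The marginal likelihood finds the NNGP that matches the target

### 2.1 Notation

Fix unit vectors $x_1,\dots,x_N\in\mathbb R^d$, with $d\ge4$ and $N\ge40$, and let $G$ be their Gram matrix. Their *effective dimension* is
$$r=N/\|G\|\in[1,\min(N,d)].$$
It is the reciprocal of the largest eigenvalue of $N^{-1}\sum_i x_ix_i^\top$. Let $\delta$ be the smallest nonzero value of $1-|G_{ij}|$, with $\delta=1$ if there is none, and put $\Lambda=\log(N/\delta)$.

Order the inputs uniformly at random, and let $I_j$ be the first $j$ indices. The training set is $D=I_n$, where $N/10\le n\le 9N/10$. The other $m=N-n$ indices form the test set $T$.

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the operator and trace norms, $|u|_K^2=u^\top Ku$, and $K/I$ for the Schur complement of the block $K_{II}$. Kernel functions act on $G$ entrywise. Constants $C$ depend only on the parameters $\alpha,M,B,\lambda$ introduced below.

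### 2.2 Review of NNGP Regression and Nonlinearity Design

Fix any depth, any weight and bias variances, and any nonlinearity with finite Gaussian second moments. The NNGP kernel on the sphere is then $\kappa(x\cdot x')$, where
$$\kappa(t)=\sum_{k\ge0}a_kt^k,\qquad a_k\ge0,\qquad \sum_k a_k<\infty .$$
Conversely, one hidden layer whose nonlinearity has normalized Hermite coefficients $\sqrt{a_k}$ realizes this kernel (Daniely et al., 2016). We call $K=\kappa(G)+\tau^2I$, with $\tau\ge0$, an *NNGP covariance*.

For a covariance $K$ and an index $i\notin I$, define
$$w_K(i|I)=K_{II}^{-1}K_{Ii},\qquad u_K(i|I)=e_i-w_K(i|I),\qquad v_K(i|I)=|u_K(i|I)|_K^2,$$
where the weights are padded with zeros. Given the labels on $I$, the predictive mean of $y_i$ is $w_K(i|I)\cdot y$ and its predictive variance is $v_K(i|I)$. Both $v_K(i|I)$ and $|w_K(i|I)|^2_K$ are at most $K_{ii}$. We omit $I$ when $I=D$. The matrix $U_K$ with rows $u_K(i)$, $i\in T$, maps labels to test residuals and satisfies $U_KKU_K^\top=K/D$.

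Fix $B,\lambda>0$. An NNGP covariance is *admissible* if its diagonal is at most $B$ and $K_{DD}\succeq\lambda I$. The admissible covariances form a convex set. Up to a constant, the log marginal likelihood is
$$\mathcal L(K)=-\tfrac12y_D^\top K_{DD}^{-1}y_D-\tfrac12\log\det K_{DD}.$$
We call an admissible $\hat K$ *stationary* if
$$\frac{d}{dt}\,\mathcal L\big((1-t)\hat K+tK'\big)\Big|_{t=0}\le\sqrt N\qquad\text{for all admissible }K'. \tag{1}$$
Every local maximum is stationary. So is every point whose likelihood is sufficiently close to the supremum, because $\mathcal L$ has bounded second derivatives on the admissible set. Throughout, $\hat K$ is any measurably chosen stationary point.

### 2.3 Targets in Generic Orientation

The labels are
$$y_i=h_i+f(Rx_i)+\sigma\xi_i. \tag{2}$$
Here $h\in\mathbb R^N$, the function $f$ on the sphere and $\sigma\ge0$ are fixed and unknown. The rotation $R$ is Haar distributed on $SO(d)$, the vector $\xi$ is standard Gaussian, and $R$, $\xi$ and the ordering are independent.

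Let $s_k$ be the squared $L^2$ norm of the degree-$k$ spherical harmonic component of $f$, under the uniform probability measure. The *matched kernel* is
$$\kappa_f(t)=\sum_{k\ge1}s_kt^k .$$
We make four assumptions.

**(A1)** The function $f$ has mean zero, $\|f\|_{L^4}\le M$, and $\sum_kk^\alpha s_k\le M^2$ for some $\alpha\in(0,1]$.

**(A2)** For some $H\ge0$ and some NNGP covariance $K_1$ with diagonal at most $1$, we have $hh^\top\preceq H^2K_1$.

**(A3)** $\kappa_f(G)+\sigma^2I\succeq\lambda I$ and $B\ge M^2+\sigma^2+1$.

**(A4)** The error parameter $\varepsilon$ is at most $1$, where
$$\eta=r^{-\alpha/3}+H/\sqrt N,\qquad \varepsilon=\Lambda^3\eta^{1/4}.$$

Assumption (A1) allows discontinuous labels, such as the centred indicator of a half-space with any $\alpha<1/2$.

The vector $h$ may be aligned with the inputs in any way, and it absorbs a nonzero mean. For invertible $K_1$, the smallest $H^2$ in (A2) is $h^\top K_1^{-1}h$. This is the sum of squared standardized errors made when predicting the entries of $h$ one after another. Thus $H^2\ll N$ says that some NNGP learns $h$.

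The first part of (A3) is automatic if $\sigma^2\ge\lambda$. It can also hold without noise. If $|G_{ij}|\le\rho$ for all $i\neq j$, Gershgorin's theorem gives it with $\lambda=\frac12\sum_{k:\rho^k\le1/(2N)}s_k$.

When the joint law of the inputs is rotation invariant, $R$ can be absorbed into the inputs, and our results hold for *every fixed* target satisfying the assumptions. Examples are independent uniform inputs, and any clustered or manifold dataset placed in a random orientation. For uniform inputs and constant $h$, we have $\varepsilon\to0$ with high probability whenever $N,d\to\infty$ and $\log N=o(d^{\alpha/36})$.

Define the reference covariance
$$K_\circ=\kappa_f(G)+\sigma^2I+(H/\sqrt N)K_1 .$$
It is admissible and satisfies $K_\circ\succeq\lambda I$. A subscript $\circ$ will refer to it.

**Lemma 1.** *The labels have mean $h$ and covariance $K_*=K_\circ+\Xi$, where $\|\Xi\|_1\le CN\eta$. Also $hh^\top\preceq N\eta K_\circ$.*

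*Proof.* Let $Q_k$ be the Gegenbauer polynomial of the sphere, normalized by $Q_k(1)=1$. The Funk–Hecke formula gives $K_*=\sum_ks_kQ_k(G)+\sigma^2I$. The recurrence
$$tQ_j=\frac{j+d-2}{2j+d-2}\,Q_{j+1}+\frac{j}{2j+d-2}\,Q_{j-1}$$
shows that $t^k$ is a convex combination of $Q_0,\dots,Q_k$ in which $Q_k$ has weight at least $1-k^2/d$. Each $Q_j(G)$ is positive semidefinite with trace $N$. Hence
$$\|\Xi\|_1\le2N\sum_ks_k\min(1,k^2/d)+H\sqrt N\le2NM^2d^{-\alpha/2}+H\sqrt N\le CN\eta .$$
Finally, $hh^\top\preceq H^2K_1\preceq H\sqrt N\,K_\circ$. ∎

### 2.4 Decoupling the Labels from the Architecture

Lemma 1 cannot be applied directly to $\hat K$, because $\hat K$ depends on the labels. We first show that an architecture can carry little information about them.

**Lemma 2.** *There is a set $\mathcal N$ of positive definite matrices with diagonals at most $2B$, depending only on $G$ and $B$, with $\log|\mathcal N|\le C\Lambda^3$ and the following property. For every NNGP covariance $K'$ with diagonal at most $B$, some $K\in\mathcal N$ satisfies $K'\preceq K\preceq K'+N^{-10}I$.*

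*Proof.* Every entry of $G$ other than $\pm1$ has the form $\pm(1-2^{-j}+2^{-j}z)$, with $0\le z\le\frac12$ and $0\le j\le\lceil\log_2(1/\delta)\rceil$. For each sign and each $j$, expand $\kappa$ at this argument as a power series in $z$. The absolute values of the coefficients sum to at most $B$.

Record the first $C\log N$ coefficients of each series, together with $\kappa(\pm1)$ and $\tau^2$, each to $C\log N$ bits. The record has $C\Lambda^3$ bits. For large enough $C$, two covariances with the same record differ by at most $N^{-11}/4$ in every entry, and hence by at most $N^{-10}/4$ in norm. Choose one covariance for each record and add $\frac12N^{-10}I$ to it. ∎

We call $K$ the *rounding* of $K'$. If $K'$ is admissible, then $K_{DD}\succeq\lambda I$ and $|u_{K'}(i)|\le C$. It follows that
$$|w_K(i)-w_{K'}(i)|+|v_K(i)-v_{K'}(i)|\le CN^{-10}. \tag{3}$$

The next lemma combines an information bound for data-dependent selection (Russo and Zou, 2016; Xu and Raginsky, 2017) with a transport inequality, in the spirit of Lopez and Jog (2018).

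**Lemma 3.** *Let $J$ be any random variable, defined jointly with $(R,\xi)$, that takes at most $e^b$ values, where $b\ge1$. There is a copy $y'$ of $y$, independent of $J$, such that*
$$\mathbb E|y-y'|^2\le CbN\eta .$$

*Proof.* Let $P_t$ be the heat semigroup of the sphere. It multiplies degree $k$ by $e^{-tk(k+d-2)}$ and satisfies $|\nabla P_t\varphi|^2\le\|\varphi\|_\infty^2/(2t)$ (Bakry et al., 2014, Theorem 4.7.2). Let $\bar f$ be $f$ clipped at $\pm r^{1/6}$, and put $g=P_t\bar f$ with $t=r^{-1/3}/d$. Then $g$ has squared Lipschitz constant at most $Cdr^{2/3}$.

We have $1-e^{-tk(k+d-2)}\le\min(1,2kr^{-1/3})$. For $k\le d$ this follows from $1-e^{-z}\le z$, and for $k>d$ the right side equals $1$. By (A1),
$$\|f-g\|_{L^2}^2\le2\|f-P_tf\|_{L^2}^2+2\|f-\bar f\|_{L^2}^2\le Cr^{-\alpha/3}. \tag{4}$$

Let $\mathbb P_0$ be the law of $(R,\xi)$. In the Frobenius metric, $SO(d)$ has Ricci curvature $(d-2)/4$. The Bakry–Émery criterion and the theorem of Otto and Villani (2000) therefore give the following transport inequality: any law $\mathbb Q$ can be coupled with $\mathbb P_0$ so that
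$$\mathbb E\Big[\tfrac{d-2}4\|R-R'\|_F^2+|\xi-\xi'|^2\Big]\le2\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_0).$$
Apply this to the law of $(R,\xi)$ given $J=j$, whose relative entropy is at most $-\log\mathbb P(J=j)$. The resulting pair $(R',\xi')$ has law $\mathbb P_0$ given each value of $J$, so it is independent of $J$. After averaging over $j$, the left side is at most $2b$.

Define $y'$ from $(R',\xi')$ by (2). Since $\sum_i|(R-R')x_i|^2\le(N/r)\|R-R'\|_F^2$,
$$\mathbb E\sum_i\big(g(Rx_i)-g(R'x_i)\big)^2\le CbNr^{-1/3}.$$
Both $Rx_i$ and $R'x_i$ are uniform on the sphere, so (4) bounds the cost of replacing $g$ by $f$. The noise contributes at most $Cb$, and $N\eta\ge1$. ∎

### 2.5 Stationary Points of the Marginal Likelihood

For $K\in\mathcal N$, let $\nu_1,\dots,\nu_n$ be the eigenvalues of
$$\Gamma=K_{DD}^{-1/2}K_{\circ,DD}K_{DD}^{-1/2}.$$
They all equal $1$ exactly when $K$ and $K_\circ$ agree on the training set. Define
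$$F=\sum_{\nu_a\le3}(\nu_a-1)^2+\sum_{\nu_a>3}(\nu_a+1),\qquad F_h=h_D^\top K_{DD}^{-1}h_D .$$

**Proposition 4.** *Let $K$ be the rounding of $\hat K$. Conditionally on any ordering, $\mathbb E[F+F_h]\le C\Lambda^3N\eta$.*

*Proof.* Restrict all vectors and matrices to $D$, and put $W=K^{-1}\preceq I/\lambda$. Use (1) with $K'=K_\circ$. Rounding changes the derivative by at most $CN^{-9}(N+|y|^2)$, and $\mathbb E|y|^2\le CN^2$. Since $\sqrt N\le N\eta$, we obtain
$$y^\top W^{1/2}(\Gamma-I)W^{1/2}y\le\sum_a(\nu_a-1)+\mathrm{err},\qquad\mathbb E\,\mathrm{err}\le CN\eta .$$

The matrix on the left may be very large, so we replace it by the smaller matrix
$$A=W^{1/2}\big(\min(\Gamma,3)-I\big)W^{1/2},$$
where the minimum acts on eigenvalues. Direct computation gives
$$-I/\lambda\preceq A\preceq 2I/\lambda,\qquad\operatorname{tr}(AK_\circ)=F+\sum_a(\nu_a-1),\qquad\operatorname{tr}(AK_\circ A)\le4F/\lambda .$$
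Consequently,
$$F\le\operatorname{tr}(AK_\circ)-y^\top Ay+\mathrm{err}. \tag{5}$$

Let $c_a$ be the coordinates of $W^{1/2}h$ in an eigenbasis of $\Gamma$. Then $\sum_ac_a^2=F_h$, and Lemma 1 gives $\sum_ac_a^2/\nu_a\le N\eta$. Therefore
$$h^\top Ah=2F_h-\sum_{\nu_a\le3}(3-\nu_a)c_a^2\ge2F_h-9N\eta,\qquad|Ah|^2\le4F_h/\lambda .$$

Take $y'$ from Lemma 3 with $J=K$. Given $K$, its second-moment matrix is $K_\circ+\Xi+hh^\top$. Thus
$$\mathbb E[y'^\top Ay'\mid K]\ge\operatorname{tr}(AK_\circ)+2F_h-CN\eta,$$
$$\mathbb E[\,|Ay'|^2\mid K]\le\tfrac4\lambda(F+F_h)+CN\eta .$$
Expanding the quadratic form around $y'$ gives
$$y^\top Ay\ge y'^\top Ay'-\tfrac\lambda8|Ay'|^2-\tfrac9\lambda|y-y'|^2 .$$
Substitute these three bounds into (5) and take expectations. The result is
$$\mathbb EF\le-2\,\mathbb EF_h+\tfrac12\,\mathbb E[F+F_h]+C\Lambda^3N\eta ,$$
which proves the claim. ∎

### 2.6 Efficient Implementation of the Search

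Stationarity is used only in the direction of $K_\circ$. Suppose that $\sigma^2\ge\lambda$ and that the kernel in $K_1$ has degree at most $d$. We may then truncate $\kappa_f$ at degree $d$ in the definition of $K_\circ$. This preserves $K_\circ\succeq\lambda I$ and adds at most $M^2Nd^{-\alpha}$ to $\|\Xi\|_1$.

In this case all our results hold, with the truncated reference, for points that satisfy (1) only within the simplex
$$a_0,\dots,a_d\ge0,\qquad\tau^2\ge\lambda,\qquad\textstyle\sum_ka_k+\tau^2\le B .$$
On this simplex, the range of $\mathcal L$ and its second derivatives along chords are bounded by a polynomial in $N$ and $|y_D|$. Within $t$ steps, Frank–Wolfe ascent finds a point at which the largest derivative in (1) is at most such a polynomial divided by $\sqrt t$ (Lacoste-Julien, 2016). A suitable nonlinearity can therefore be computed in polynomially many steps, from any starting point.

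## 3 Results on Test Data

### 3.1 Description

Let $\hat\mu_i$ and $\hat v_i$ be the predictive mean and variance under $\hat K$. Let $\mu_{\circ,i}$ and $v_{\circ,i}$ be those under $K_\circ$. For a set of indices $S$, write
$$\langle z_i\rangle_S=\frac1m\sum_{i\in S\cap T}z_i ,$$
and omit $S$ for the whole test set. Expectations are over the rotation, the noise and the split.

**Theorem 1.** *Assume (A1)–(A4), and let $\hat K$ be any stationary point.*

**(a) Agreement.**
$$\mathbb E\big\langle(\hat\mu_i-\mu_{\circ,i})^2+(\hat v_i-v_{\circ,i})^2\big\rangle\le C\varepsilon^2 .$$

**(b) Uncertainty.** *Fix a family $\mathcal S$ of at most $\exp(\Lambda^3)$ sets of indices. Then*
$$\mathbb E\,\sup_{S\in\mathcal S}\,\sup_\psi\,\Big|\Big\langle\psi(\hat v_i)\big((y_i-\hat\mu_i)^2-\hat v_i\big)\Big\rangle_S\Big|\le C\varepsilon ,$$
*where $\psi$ ranges over the nondecreasing $N$-Lipschitz functions from $\mathbb R$ to $[0,1]$.*

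**(c) Performance.** *For every fixed set $S$,*
$$\mathbb E\big\langle(y_i-\hat\mu_i)^2\big\rangle_S\le\mathbb E\big\langle(y_i-\tilde\mu_i)^2\big\rangle_S+C\varepsilon$$
*whenever $\tilde\mu$ is of either of the following kinds:*

1. *an affine function of $y_D$ whose coefficients, given the ordering, are independent of $(R,\xi)$;*
2. *the predictive mean of an admissible NNGP selected by any rule, including rules that see the test labels.*

The proof is in Appendices A and B.

A difference of two functions $\psi$ selects a variance bin with edges of width $1/N$. Part (b) therefore concerns the plot of binned error against predicted variance used by Lee et al. (2018). After nonlinearity design, the plot lies close to the diagonal for all bins that hold much more than an $\varepsilon$ fraction of the test set. The suprema are inside the expectation, so this holds for a typical single task and not only on average over tasks. The fit is never told the subgroups.

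In part (c), the affine rule may depend on $G$, $f$, $h$ and $\sigma$. This covers kernel ridge regression with any dot-product kernel. It also covers infinitely wide fully-connected networks trained by gradient descent on squared loss in the kernel regime, for any fixed time (Jacot et al., 2018; Lee et al., 2019).

### 3.2 Relationship to Minimax Theory

For a special target, such as a function of one coordinate, an algorithm that learns features can beat every linear rule. No algorithm can do so uniformly over the targets with a given spectrum.

Fix a nonnegative sequence $\bar s$ with $\sum_{k\ge1}k^\alpha\bar s_k\le M^2/2$. Let $\mathcal F(\bar s)$ consist of the mean-zero functions with $\|f\|_{L^4}\le M$ and $s_k\le\bar s_k$ for all $k$. Let $\mathcal V(\bar s)$ be the expected average test variance of the NNGP with kernel $\sum_k\bar s_kt^k$ and noise variance $\sigma^2$.

**Theorem 2.** *Suppose that $h=0$, $\sigma^2\ge\lambda$, $B\ge M^2+\sigma^2+1$, and $\varepsilon=\Lambda^3r^{-\alpha/12}\le1$. Then*
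$$\mathcal V(\bar s)-C\varepsilon\le\inf_{\tilde\mu}\sup_{f\in\mathcal F(\bar s)}\mathbb E\big\langle(y_i-\tilde\mu_i)^2\big\rangle\le\sup_{f\in\mathcal F(\bar s)}\mathbb E\big\langle(y_i-\hat\mu_i)^2\big\rangle\le\mathcal V(\bar s)+C\varepsilon .$$
*The infimum is over all algorithms, which may use the inputs, the training labels, $\bar s$, $\sigma$ and even $R$.*

The designed NNGP is computed from the training data without knowledge of $\bar s$ or $\sigma$. One procedure thus attains the minimax risk of all these classes at once, up to $C\varepsilon$. The proof is in Appendix C.

### 3.3 The Role of the Assumptions

Without fitting, the relation between variance and error can be reversed.

**Proposition 5.** *Fix a nonconstant kernel $\kappa$ and use the correct noise variance $\sigma^2>0$. There are tasks satisfying (A1)–(A4), with fixed constants and $\varepsilon\to0$, whose test sets split into two groups of asymptotically equal size. The group with the smaller predictive variance has the larger expected error, and both gaps stay bounded away from zero.*

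*Proof.* Take $d=N$ even, $n=N/2$ and $h=0$. Place the inputs in $N/2$ mutually orthogonal planes, two in each, with inner product $1/2$. Then $r=2N/3$ and $\delta=1/2$. Put
$$a=\kappa(1)-\kappa(0)+\sigma^2,\qquad w=\frac{\kappa(1/2)-\kappa(0)}{a}>0 .$$
Choose an odd $k$ with $2^{1-k}<w$. Let $f$ be the product of the first $k$ coordinates, scaled to unit $L^2$ norm. It is a harmonic of degree $k$ whose $L^4$ norm is bounded as $d\to\infty$. Since $Q_k(0)=0$, the matrix $K_*$ is block diagonal, with off-diagonal entries $Q_k(1/2)\to2^{-k}$.

The model covariance is block diagonal plus $\kappa(0)\mathbf 1\mathbf 1^\top$. By the Sherman–Morrison formula, the last term changes each weight vector by $O(N^{-1/2})$ and each variance by $O(1/N)$. Asymptotically, half of the test points have their partner in $D$. Up to $o(1)$, these points have variance $a(1-w^2)$ and expected error
$$(1+\sigma^2)(1+w^2)-2^{1-k}w>1+\sigma^2 .$$
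The other test points have variance $a$ and expected error $1+\sigma^2$. ∎

Two examples indicate why we assume generic orientation and large effective dimension. On orthonormal inputs, every NNGP gives all test points the same variance. Arbitrary labels, however, could vanish on half of the inputs and be random signs on the rest.

Next, consider two congruent clusters around orthogonal centres, so that $r$ is bounded. A randomly rotated quadratic function of one coordinate has a different spread on each cluster. Every dot-product kernel assigns the two clusters the same spread.

## 4 Conclusion and Future Directions

For targets in generic orientation on inputs of high effective dimension, the family of NNGPs contains a prior with nearly the right second moments. Every stationary point of the marginal likelihood predicts as that prior does. In this setting one fitting criterion gives calibrated variances and the best test error available to a linear rule.

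Our results have limits. They calibrate squared errors and do not assert that residuals are Gaussian. The rate $\varepsilon$ is not optimized and is not numerically informative at the size of standard image benchmarks. They also do not cover the experiment of Lee et al. (2018) itself, which used fixed hyperparameters and natural labels.

Natural next questions are whether the logarithmic dependence on $N$ can be removed, and whether a relative form of calibration survives when the predictive variance tends to zero rapidly. Convolutional NNGPs, which have a smaller symmetry group, may allow a weaker notion of generic orientation.

## Appendix A. From the Training Set to the Test Set

The only randomness in this appendix is the ordering. We begin with a sampling inequality of the kind used for Nyström approximation (Bach, 2013).

**Lemma 6.** *Let $A\succ0$ be an $N\times N$ matrix with diagonal at most $b$, and let $\ell>0$. With probability at least $1-N\exp(-j\ell/(16bN))$, every $z\in\mathbb R^N$ satisfies*
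$$|z|^2\le\frac{2N}{j}|z_{I_j}|^2+\ell\,z^\top A^{-1}z .$$

*Proof.* If $\ell\ge bN$, this follows from $\|A\|\le bN$. Otherwise, let $\phi_i$ be the columns of $A^{1/2}$, and set
$$X_i=(A+\ell I)^{-1/2}\big(\phi_i\phi_i^\top+\tfrac\ell NI\big)(A+\ell I)^{-1/2}.$$
These matrices are positive semidefinite, sum to $I$, and have norm at most $2b/\ell$. By the matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2), the inequality $\sum_{i\in I_j}X_i\succeq\frac j{2N}I$ fails with probability at most $N\exp\big(-\frac18\cdot\frac jN\cdot\frac\ell{2b}\big)$. When it holds,
$$\sum_{i\in I_j}\phi_i\phi_i^\top+\frac{j\ell}NI\succeq\frac j{2N}(A+\ell I).$$
Evaluate both quadratic forms at $A^{-1/2}z$. ∎

From now on $\ell=C_0\Lambda^3$, for a sufficiently large constant $C_0$.

**Proposition 7.** *There is an event $\mathcal E$ of probability at least $1-N^{-10}$ on which the following holds for every $K\in\mathcal N$ with $K_{DD}\succeq\lambda I$. Write $V=U_K-U_\circ$. Then*
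$$\|K_\circ/D\|\le\ell,\qquad\|U_K\|^2+\|U_\circ\|^2\le C\ell, \tag{6}$$
$$|Vp|^2\le\ell\,\big(p_D^\top K_{DD}^{-1}p_D+p_D^\top K_{\circ,DD}^{-1}p_D\big)\qquad\text{for all }p, \tag{7}$$
*and, for every integer $1\le q\le n/2$,*
$$\operatorname{tr}(VK_\circ V^\top)+\sum_{i\in T}\big(v_K(i)-v_\circ(i)\big)^2\le C\Big(\frac{N(\Lambda F+\ell)}q+\ell q+\ell F\Big). \tag{8}$$

*Proof.* **Sampling.** Apply Lemma 6 to $K+K_\circ$ with $j=\lceil n/2\rceil$, and take a union bound over $\mathcal N$. Except with probability $\frac12N^{-10}$, for all $K\in\mathcal N$, all $j\ge n/2$ and all $z$,
$$|z|^2\le40|z_{I_j}|^2+\ell\,z^\top(K+K_\circ)^{-1}z. \tag{9}$$
The same inequality then holds with $K$ or $K_\circ$ in place of their sum.

Taking $z_{I_j}=0$ gives $\|K/I_j\|\le\ell$ and $\|K_\circ/I_j\|\le\ell$. The interpolant $z=K_{\cdot D}K_{DD}^{-1}p_D$ satisfies $z_D=p_D$ and $z^\top K^{-1}z=p_D^\top K_{DD}^{-1}p_D$. Hence $|z|^2\le(40+\ell/\lambda)|p_D|^2$, and likewise for the $K_\circ$-interpolant $z_\circ$. This proves (6).

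The difference $z_\circ-z$ vanishes on $D$ and equals $Vp$ on $T$. Moreover,
$$(z_\circ-z)^\top(K+K_\circ)^{-1}(z_\circ-z)\le z^\top K^{-1}z+z_\circ^\top K_\circ^{-1}z_\circ .$$
Together with (9), this proves (7).

**Agreement at a nearby sample size.** For $i\notin I_j$, put
$$\Delta_j(i)=|w_K(i|I_j)-w_\circ(i|I_j)|_{K_\circ}^2+\big(v_K(i|I_j)-v_\circ(i|I_j)\big)^2 .$$
The left side of (8) is $\sum_{i\in T}\Delta_n(i)$. Let $\pi_{j+1}$ be the $(j+1)$st index in the ordering. The chain rule for the relative entropy of $N(0,K_{\circ,DD})$ with respect to $N(0,K_{DD})$ reads
$$\sum_a(\nu_a-1-\log\nu_a)=\sum_{j=0}^{n-1}\Big[\frac{|w_K-w_\circ|_{K_\circ}^2}{v_K}+\frac{v_\circ}{v_K}-1-\log\frac{v_\circ}{v_K}\Big],$$
where the $j$th term is evaluated at $(\pi_{j+1}|I_j)$.

The left side is at most $C\Lambda F$, because $\nu_a\ge\lambda/(2BN)$. On the right, use $v_K,v_\circ\le2B$ and $t-1-\log t\ge(t-1)^2/(2\max(1,t))$. We obtain
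$$\sum_{j<n}\Delta_j(\pi_{j+1})\le C\Lambda F .$$

Let $Y_j=\min(1,\Delta_j(\pi_{j+1}))$. Its conditional mean given the first $j$ indices is
$$\bar Y_j=\frac1{N-j}\sum_{i\notin I_j}\min(1,\Delta_j(i)).$$
Since $e^{-t}\le1-t/2$ on $[0,1]$, the variable $\exp\sum_{j<n}(\bar Y_j/2-Y_j)$ has expectation at most $1$. Apply Markov's inequality and a union bound over $\mathcal N$. Except with probability $\frac12N^{-10}$, every $K\in\mathcal N$ satisfies $\sum_{j<n}\bar Y_j\le C(\Lambda F+\ell)$. Let $\mathcal E$ be the event that this bound and (9) both hold. On $\mathcal E$, some $j\in[n-q,n-1]$ satisfies
$$\sum_{i\in T}\min(1,\Delta_j(i))\le CN(\Lambda F+\ell)/q. \tag{10}$$

**Adding the last training points.** Let $Z$ have rows $w_K(i|D)-w_K(i|I_j)$, for $i\in T$. These rows are supported on $D$, and
$$ZKZ^\top=(K/I_j)_{TT}-K/D .$$
This is the covariance explained by $n-j$ further observations. It is therefore positive semidefinite, with rank at most $q$ and norm at most $\ell$. In particular, the variances $v_K$ on $T$ decrease by at most $\ell q$ in total.

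The matrix $K_{DD}^{1/2}Z^\top ZK_{DD}^{1/2}$ has the same nonzero eigenvalues. Hence $\operatorname{tr}(ZK_\circ Z^\top)$ is at most $\ell$ times the sum of the $q$ largest $\nu_a$, which is at most $\ell(3q+F)$. For the reference predictor, both corresponding bounds are $\ell q$. By the triangle inequality,
$$\sum_{i\in T}\min(1,\Delta_n(i))\le3\sum_{i\in T}\min(1,\Delta_j(i))+C\ell(q+F). \tag{11}$$

**Removing the truncation.** Let $g_a$ be orthonormal eigenvectors of $\Gamma$, and put $p_a=\sqrt{\nu_a}\,K_{DD}^{1/2}g_a$. Then
$$K_{\circ,DD}=\sum_ap_ap_a^\top,\qquad K_{DD}=\sum_a\nu_a^{-1}p_ap_a^\top .$$
The first term of $\Delta_n(i)$ is thus $\sum_a(Vp_a)_i^2$. The indices with $\nu_a\le3$ contribute at most $6|w_K(i)|_K^2+2|w_\circ(i)|^2_{K_\circ}\le C$. The variance term of $\Delta_n(i)$ is also bounded, so
$$\Delta_n(i)\le C\min(1,\Delta_n(i))+\sum_{\nu_a>3}(Vp_a)_i^2 .$$
By (7), $|Vp_a|^2\le\ell(\nu_a+1)$. The last term therefore sums over $T$ to at most $\ell F$. Combining this with (10) and (11) proves (8). ∎

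## Appendix B. Proof of Theorem 1

Given any ordering, each squared residual of an admissible NNGP has expectation at most $C\,\mathbb E|y|^2\le CN^2$. Orderings outside $\mathcal E$ therefore contribute negligibly. We fix an ordering in $\mathcal E$ and take all expectations conditionally on it. We will use
$$\ell^2\eta\le\ell^2\sqrt\eta\le C\varepsilon^2,\qquad N/10\le m\le N .$$

**Part (a).** Let $K$ be the rounding of $\hat K$. Take $q=\lceil N\sqrt\eta/40\rceil$, which is at most $n/2$. By Proposition 4, the left side of (8) has expectation at most $CN\ell^2\sqrt\eta\le CN\varepsilon^2$. With (3), this gives the claim about the variances.

For the means, take $y'$ from Lemma 3 with $J=K$. By Lemma 1, (6) and (7),
$$\mathbb E\big[\,|Vy'|^2\mid K\big]=\operatorname{tr}\big(V(K_\circ+\Xi)V^\top\big)+|Vh|^2\le\operatorname{tr}(VK_\circ V^\top)+C\ell N\eta+\ell F_h .$$
Thus $\mathbb E|Vy'|^2\le CN\varepsilon^2$. Also $\mathbb E|V(y-y')|^2\le C\ell^2N\eta\le CN\varepsilon^2$. Together with (3), these bounds prove (a).

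**Part (b).** Lemma 1 and (6) give $\|U_\circ\Xi U_\circ^\top\|_1\le C\ell N\eta$. They also give $U_\circ hh^\top U_\circ^\top\preceq N\eta\,(K_\circ/D)$, so that $|U_\circ h|^2\le\ell N\eta$. Hence, for every fixed $S'\subseteq T$,
$$\Big|\mathbb E\sum_{i\in S'}\big((U_\circ y)_i^2-v_{\circ,i}\big)\Big|\le C\ell N\eta. \tag{12}$$
In particular, $\mathbb E|U_\circ y|^2\le CN$.

By part (a) and the Cauchy–Schwarz inequality, we may replace $(y_i-\hat\mu_i)^2-\hat v_i$ in the statement by $(U_\circ y)_i^2-v_{\circ,i}$, at a cost of $C\varepsilon$. By (3), we may also replace $\psi(\hat v_i)$ by $\psi(v_K(i))$.

A nondecreasing function with values in $[0,1]$ is a mixture of indicators of half-lines. It therefore suffices to bound
$$\mathbb E\,\max_{S',\,\pm}\ \pm\frac1m\sum_{i\in S'}\big((U_\circ y)_i^2-v_{\circ,i}\big).$$
Here $S'$ ranges over the intersections of some $S\in\mathcal S$ with an upper level set in $T$ of $v_{K'}$, for some $K'\in\mathcal N$. There are at most $2(N+1)|\mathcal S||\mathcal N|\le e^{C\Lambda^3}$ choices of set and sign.

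Let $J$ be the maximizing choice, and take a new copy $y'$ from Lemma 3. Replacing $y$ by $y'$ changes the selected average, in expectation, by at most
$$\frac1m\,\mathbb E\Big[\,|U_\circ(y-y')|\,\big(|U_\circ y|+|U_\circ y'|\big)\Big]\le C\ell\sqrt\eta\le C\varepsilon .$$
After the replacement, (12) applies conditionally on $J$. This proves (b).

**Part (c).** Part (a) and (12) give
$$\Big|\mathbb E\big\langle(y_i-\hat\mu_i)^2\big\rangle_S-\langle v_{\circ,i}\rangle_S\Big|\le C\varepsilon. \tag{13}$$
Let $U$ be any matrix whose rows, indexed by $i\in S\cap T$, have the form $e_i$ minus a vector supported on $D$. We claim that
$$\operatorname{tr}(UK_*U^\top)\ge\sum_{i\in S\cap T}v_{\circ,i}-CN\varepsilon. \tag{14}$$

By Lemma 1, at most $CN\sqrt\eta$ eigenvalues of $\Xi$ lie below $-\lambda\sqrt\eta$. On the orthogonal complement of their eigenvectors, $K_*\succeq(1-\sqrt\eta)K_\circ$ as quadratic forms. Let $P$ be the orthogonal projection onto the vectors $z$ for which $U^\top z$ lies in this complement. Its corank is at most $CN\sqrt\eta$.

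Let $\Sigma$ be the block of $K_\circ/D$ indexed by $S\cap T$. The variational characterization of the Schur complement gives $UK_\circ U^\top\succeq\Sigma$, and (6) gives $\|\Sigma\|\le\ell$. Therefore
$$\operatorname{tr}(UK_*U^\top)\ge\operatorname{tr}(PUK_*U^\top P)\ge(1-\sqrt\eta)\operatorname{tr}(P\Sigma P)\ge\operatorname{tr}\Sigma-C\ell N\sqrt\eta .$$
This proves (14).

For a competitor of the first kind, condition on its coefficients. Its total expected squared error is at least the total variance of its residuals, which is $\operatorname{tr}(UK_*U^\top)$. Now (13) and (14) give the claim.

For a competitor of the second kind, let $J$ be its rounding, and let $U$ consist of the rows of $U_J$ indexed by $S\cap T$. Take $y'$ from Lemma 3. Then $\mathbb E|Uy'|^2\ge\mathbb E\operatorname{tr}(UK_*U^\top)$, and by (6),
$$\big(\mathbb E|Uy|^2\big)^{1/2}\ge\big(\mathbb E|Uy'|^2\big)^{1/2}-C\varepsilon\sqrt N .$$
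Since $\sum_{i\in T}v_{\circ,i}\le BN$, inequality (14) yields $\mathbb E|Uy|^2\ge\sum_{i\in S\cap T}v_{\circ,i}-CN\varepsilon$. Together with (3) and (13), this completes the proof. ∎

## Appendix C. Proof of Theorem 2

**Upper bound.** Every $f\in\mathcal F(\bar s)$ satisfies (A1)–(A4). Predictive variances increase with the covariance matrix, so $\mathbb E\langle v_{\circ,i}\rangle\le\mathcal V(\bar s)$. Now apply (13).

**Lower bound.** We use a Gaussian prior that is nearly supported on the class, as in the classical proof of Pinsker's theorem. Let $\gamma=d^{-1/4}$. Draw $f$ from the centred Gaussian process with covariance
$$c(x,x')=(1-\gamma)\sum_{k\ge1}\bar s_kQ_k(x\cdot x'),$$
and let $\Omega$ be the event that $f\in\mathcal F(\bar s)$.

Let $n_k$ be the dimension of the degree-$k$ harmonics. Then $n_k\ge\binom{k+d-2}k$, so $\sum_{k\ge1}1/n_k\le1/(d-3)$. The degree-$k$ energy of $f$ is distributed as $(1-\gamma)\bar s_k\chi^2_{n_k}/n_k$. By Chebyshev's inequality, the probability that any of these energies exceeds $\bar s_k$ is at most $2/(\gamma^2(d-3))$.

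Next, $\mathbb E\|f\|_{L^4}^4\le3M^4/4$. Wick's formula gives
$$\operatorname{Var}\|f\|_{L^4}^4\le C\iint c(x,x')^2\,dx\,dx'\le C\sum_k\bar s_k^2/n_k\le C/d .$$
Combining these estimates, $\mathbb P(\Omega^c)\le Cd^{-1/2}$.

Under this prior, $y$ is Gaussian and independent of $R$, so the Bayes predictor is linear. The covariance of $y$ dominates $(1-\gamma)\big(\sum_k\bar s_kQ_k(G)+\sigma^2I\big)$. The proofs of Lemma 1 and (14) apply to the spectrum $\bar s$. They show that the Bayes risk is at least $\mathcal V(\bar s)-C\varepsilon$, where we have used $\gamma\le\varepsilon$.

Finally, let $\tilde\mu$ be any algorithm, with worst-case risk $\mathcal R$ on $\mathcal F(\bar s)$. Let $[\,\cdot\,]$ denote clipping at $\pm t$, where $t=d^{1/8}$. Then
$$|y_i-[\tilde\mu_i]|\le|y_i-[y_i]|+|y_i-\tilde\mu_i|\,\mathbf 1_\Omega+2t\,\mathbf 1_{\Omega^c}.$$
Take root-mean-square norms over the prior and the test set. Since $\mathbb Ey_i^4\le C$, the square root of the Bayes risk is at most
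$$C/t+\sqrt{\mathcal R}+Ct\,d^{-1/4}\le\sqrt{\mathcal R}+Cd^{-1/8}.$$
We have $d^{-1/8}\le\varepsilon$ and $\mathcal V(\bar s)\le B$, so $\mathcal R\ge\mathcal V(\bar s)-C\varepsilon$. ∎
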